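# Chromatic thresholds for worst-case stabilization of discrete-time switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a digraph of admissible transitions, without self-loops, guarantees stabilizability by itself. The subsystems are arbitrary invertible $d\times d$ matrices with $\|A^t\|\le C\gamma^t$, where $d\ge2$ and $0<\gamma<1$ are fixed, and switching is purely time-dependent. The answer is governed by a colouring parameter, which for symmetric digraphs is the chromatic number. For such digraphs, the threshold at which every family admits quadratic Lyapunov-like functions with a contractive cycle has order $C^{d^2/4}$ if $d$ is even and $C^{(d^2-1)/4}\ln C$ if $d$ is odd. For general digraphs we locate it within a factor of order $\ln C$. In even dimensions the same bounds govern the existence of any stabilizing signal. In odd dimensions we construct particular digraphs showing that arbitrary signals do not lower the exponent in the sufficient condition.

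## 1. Introduction

A discrete-time *switched linear system* is specified by finitely many matrices and a *switching signal*, which determines the matrix that acts at each time [18]. If only some transitions are permitted, they form a digraph, and the signals are its infinite walks. One may ask whether all walks are stabilizing [20], possibly after a dwell time is imposed [11], or whether at least one is. This article concerns the second question.

Kundu and Chatterjee [16] weight the digraph by the decay rates of quadratic Lyapunov-like functions and by the jumps between these functions. A closed walk of negative total weight is called *contractive*, and repeating it stabilizes the system. Kundu, Balachandran and Chatterjee [15] reduce closed walks to cycles and ask which switched systems have a contractive cycle. Their answer is probabilistic: such a cycle is likely if outdegrees into the stable subsystems are large and the weights are random, with decay exceeding jumps on average. This approach is developed in [1, 14], and [13] gives a different sufficient condition in terms of small commutators.

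All these conditions require the subsystems to be compatible with one another. If the subsystems are stable and the digraph has a self-loop, no compatibility is needed, since the signal can stay at one vertex. We ask what can replace the self-loop:

(a) Which digraphs without self-loops yield a contractive cycle for *every* family of stable subsystems with a given bound on their transients?

(b) Do more digraphs qualify if any stabilizing signal is accepted?

To our knowledge these questions have not been studied. Fix the dimension $d\ge2$ and the decay rate, and let $C$ bound the overshoot of each subsystem. Our contributions are as follows.

- We introduce the *switching number* $s(G)$, a relaxation of the chromatic number. The threshold for (a) is $s(G)=C^{\lfloor d^2/4\rfloor+o(1)}$. For symmetric digraphs we determine it up to a constant factor.
- The negative half of this result holds for every choice of quadratic Lyapunov-like functions. It therefore limits the worst-case benefit of the co-design proposed in [15].
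- For even $d$ the same threshold answers (b). Every digraph below it carries a family whose products grow exponentially along all signals.
- For odd $d$ we construct such families on particular digraphs whose switching number is at least of order $C^{\lfloor d^2/4\rfloor}$.
- If instead $C$ is fixed and large and $d$ grows, both thresholds are $e^{\Theta(d^2)}$.

We formulate the problems in §2 and state the results in §3 and §4. Examples and conclusions follow in §5 and §6, and the proofs are collected in §7.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}g=\|g\|\|g^{-1}\|$. The group of real $d\times d$ matrices of determinant one is $\mathrm{SL}_d$. Lebesgue measure and Haar measure are both denoted by $\operatorname{vol}$. A walk $W$ has $|W|$ edges. Unless stated otherwise, $c$ and $K$, with or without subscripts, are positive constants depending only on $d$ and $\gamma$. Those without subscripts may change from line to line.

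## 2. Preliminaries

Let $G$ be a digraph without self-loops on $\mathcal P=\{1,\dots,N\}$. We consider

$$x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^d,\quad t=0,1,\dots,\tag{1}$$

where the switching signal $\sigma$ is an infinite walk on $G$. The signal is *stabilizing* if (1) is globally asymptotically stable, that is, if $A_{\sigma(t)}\cdots A_{\sigma(0)}\to0$.

### 2.1 Properties of the family

Throughout, $d\ge2$, $0<\gamma<1$ and $C\ge3$. Let $\mathcal S(C)$ be the set of invertible real $d\times d$ matrices $A$ with

$$\|A^t\|\le C\gamma^t\qquad\text{for all }t\ge0.$$

A *$C$-family* on $G$ assigns a matrix $A_i\in\mathcal S(C)$ to each vertex $i$. *Lyapunov data* for the family are pairs $(P_i,\lambda_i)$ with $P_i$ positive definite, $0<\lambda_i<1$ and $A_i^\top P_iA_i\preceq\lambda_iP_i$.

**Fact 1.** Every $C$-family has the Lyapunov data

$$P_i=\sum_{t\ge0}\gamma^{-t}(A_i^t)^\top A_i^t,\qquad\lambda_i=\gamma.\tag{2}$$

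They satisfy $I\preceq P_i\preceq\kappa I$, where $\kappa=C^2/(1-\gamma)$.

Indeed, the $t$-th term has norm at most $C^2\gamma^t$, and $A_i^\top P_iA_i=\gamma(P_i-I)$.

### 2.2 Properties of the digraph

Given Lyapunov data, let $\mu_{ij}=\lambda_{\max}(P_jP_i^{-1})$. This is the least $\mu$ with $P_j\preceq\mu P_i$. As in [15], a cycle $W$ is *contractive* if

$$\overline\Xi(W):=\sum_{(i,j)\in W}(\ln\lambda_i+\ln\mu_{ij})<0.$$

One traversal of $W$ from the vertex $i$ multiplies $x^\top P_ix$ by at most $e^{\overline\Xi(W)}$. Repeating a contractive cycle therefore gives a stabilizing signal. Multiplying the $P_i$ by positive scalars leaves $\overline\Xi(W)$ unchanged.

**Definition 2.** The digraph $G$ is

- *$C$-certifying* if every $C$-family on $G$ has Lyapunov data for which some cycle is contractive;
- *$C$-stabilizing* if every $C$-family on $G$ has a stabilizing signal.

A family is *expanding* if there is $b>0$ such that $\|A_{\sigma(t)}\cdots A_{\sigma(0)}\|\ge b\,2^t$ for all signals $\sigma$ and all $t$.

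A $C$-certifying digraph is $C$-stabilizing. A digraph that carries an expanding $C$-family is neither.

Given a colouring of the vertices, call an edge *monochromatic* if its ends have the same colour, and *bichromatic* otherwise. The chromatic number $\chi(G)$ is the least number of colours with which every edge can be made bichromatic.

**Definition 3.** The *switching number* $s(G)$ is the least number of colours in a colouring for which at least half of the edges of every directed cycle are bichromatic.

Clearly $s(G)\le\chi(G)$. Call $G$ *symmetric* if the reverse of each edge is an edge. In that case the cycles of length two give $s(G)=\chi(G)$.

The edges of a finite walk split into cycles and one path with fewer than $N$ edges. For a closed walk the path is empty. In particular, the condition in Definition 3 passes from cycles to closed walks.

Questions (a) and (b) now read as follows.

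**Problem A.** *Which digraphs are $C$-certifying?*

**Problem B.** *Which digraphs are $C$-stabilizing?*

## 3. Solution A

Put

$$D=\lfloor d^2/4\rfloor,\qquad\Psi(C)=\begin{cases}C^D&\text{if $d$ is even},\\ C^D\ln C&\text{if $d$ is odd}.\end{cases}$$

**Theorem 4.** *There are $c,K>0$, depending only on $d$ and $\gamma$, such that the following hold for all $C\ge3$ and all digraphs $G$ without self-loops.*

*(i) If $s(G)>K\Psi(C)\ln C$, or if $G$ is symmetric and $s(G)>K\Psi(C)$, then $G$ is $C$-certifying. In both cases the data (2) yield a contractive cycle.*

*(ii) If $s(G)\le c\Psi(C)$, then $G$ is not $C$-certifying.*

Part (i) uses the fact that switching between nearby Lyapunov-like functions is cheap, as in the theory of slowly varying systems [7]. For part (ii) we need many stable matrices no two of which have moderate norm in a common basis.

**Lemma 5.** *For every $H\ge1$ there is $c=c(d,\gamma,H)>0$ with the following property. If $1\le n\le c\Psi(C)$, there are $B_1,\dots,B_n\in\mathcal S(C)$, each of spectral radius $\gamma$, such that every $x\in\mathrm{SL}_d$ satisfies $\|x^{-1}B_px\|\le H$ for at most one index $p$.*

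**Remark 6.** Choosing the $P_i$ jointly so as to create a contractive cycle is described in [15, 13] as numerically difficult. Under (i) this step is unnecessary. One solves a Lyapunov equation for each subsystem to obtain (2), and then runs a negative cycle algorithm. By (ii), even optimal co-design lowers the worst-case threshold by at most a constant factor for symmetric digraphs, and by at most a factor $K\ln C$ in general.

**Remark 7.** Large outdegree, the connectivity hypothesis of [15], gives no worst-case guarantee. Symmetric complete bipartite digraphs have arbitrarily large outdegree and switching number two.

## 4. Solution B

A family without contractive cycles may still have a stabilizing signal. To exclude all signals we make the products expand a $k$-dimensional volume. Here and below,

$$k=\lfloor d/2\rfloor,\qquad T=C/3,\qquad L=(8/\gamma)^k.$$

**Lemma 8.** *Let $0\le\alpha\le1$. Suppose that each vertex $i$ is given $X_i\in\mathbb R^{(d-k)\times k}$ and $R_i\in\mathbb R^{k\times(d-k)}$ with $\|X_i\|\le T$ and $\|R_i\|\le1$. Put*

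$$\Delta_{ij}=\bigl|\det\bigl(\alpha I+R_j(X_i-X_j)\bigr)\bigr|.$$

*If $\Delta_{ij}>0$ on every edge and $\prod_{(i,j)\in W}\Delta_{ij}\ge L^{|W|}$ on every cycle $W$, then $G$ carries an expanding $C$-family.*

The proof uses invariant cones in an exterior power. Bochi and Morris [3] use such domination, together with determinants, in their study of the lower spectral radius.

To apply the lemma we need many matrices whose differences have large determinants. These are supplied by a classical construction, which serves the same purpose in space-time coding [23, 2].

**Fact 9.** For each $k\ge1$ there is a lattice $\Lambda$ of full rank in $\mathbb R^{k\times k}$ such that $|\det Z|\ge1$ for all nonzero $Z\in\Lambda$.

To see this, take the central division algebra of degree $k$ over $\mathbb Q$ whose local invariants are $1/k$ at $2$, $-1/k$ at $3$, and zero at all other places [22]. Its tensor product with $\mathbb R$ is $\mathbb R^{k\times k}$, and any order in the algebra becomes a lattice there. The determinant of a nonzero element of the order is its reduced norm, which is a nonzero integer.

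**Theorem 10.** *Let $d$ be even. There is $c=c(d,\gamma)>0$ such that a digraph $G$ without self-loops carries an expanding $C$-family whenever*

$$\chi(G)\le cC^{d^2/4}\qquad\text{or}\qquad s(G)\le cC^{d^2/4}/\ln C.$$

**Theorem 11.** *Let $d\ge3$ be odd. There are $c$ and $C_0$, depending only on $d$ and $\gamma$, such that for each $C\ge C_0$ some digraph $G$ without self-loops and with $s(G)\ge cC^D$ carries an expanding $C$-family.*

Combining these theorems with Theorem 4, and using complete digraphs for the lower bounds in even dimensions, we obtain the following.

**Corollary 12.** *Fix $d\ge2$ and $\gamma$.*

*(i) If $d$ is even, a symmetric digraph is $C$-stabilizing when $\chi(G)>KC^{d^2/4}$, and is not when $\chi(G)\le cC^{d^2/4}$. In particular, the largest size of a subset of $\mathcal S(C)$ having no stabilizing signal that switches at every step is of order $C^{d^2/4}$.*

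*(ii) For $d$ of either parity, the largest switching number of a digraph that is not $C$-stabilizing is $C^{\lfloor d^2/4\rfloor+o(1)}$ as $C\to\infty$.*

Our last result lets the dimension grow.

**Theorem 13.** *There are absolute constants $c,d_0>0$, and constants $C_0,K$ depending only on $\gamma$, such that the following hold for $d\ge d_0$ and $C\ge C_0$. If $s(G)\le e^{cd^2}$, then $G$ carries an expanding $C$-family. If $s(G)>(KC)^{2d^2}$, then $G$ is $C$-certifying.*

**Remark 14.** For odd $d$ we do not settle Problem B for each individual digraph. Appending the $1\times1$ block $\gamma$ to the matrices extends Theorem 10 to odd $d$, but only with the exponent $(d-1)^2/4$.

The case $d=3$ shows the difficulty. Take the complete digraph, $\alpha=0$ and $\|R_j\|=1$. The condition $\Delta_{ij}\ge L$ then asks for points in a disc of radius $T$, with a line through each, such that every point is at distance at least $L$ from the other lines. Cohen, Pohoata and Zakharov [5] show that there can be at most $T^{3/2+o(1)}$ such points, and Pohoata [21] shows that this exponent is attained. This falls short of $D=2$, so Theorem 11 uses digraphs that are not complete.

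## 5. Numerical Examples

**Example 15.** Let $d=2$, $\gamma=1/2$ and $C=48$, so that $T=L=16$. Take the complete digraph on $\{-1,0,1\}$, with $\alpha=0$, $R_i=1$ and $X_i=16i$. The proof of Lemma 8 gives $A_i=N_i+\varepsilon I$, where

$$N_{-1}=4\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad N_0=4\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad N_1=4\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.$$

Each $N_i$ has square zero, so dwelling on one subsystem would almost annihilate the state. However, the vectors $u_i=(1,i)^\top$ satisfy $N_ju_i=4(i-j)u_j$. For small $\varepsilon>0$ the family is therefore expanding. For general $C$ the same choice gives $2\lfloor C/48\rfloor+1$ subsystems.

**Example 16.** For $d=4$ one may take $\Lambda$ to consist of the matrices

$$\begin{pmatrix}p+q\sqrt2&3(u+v\sqrt2)\\u-v\sqrt2&p-q\sqrt2\end{pmatrix},\qquad p,q,u,v\in\mathbb Z.$$

The determinant is the integer $p^2-2q^2-3(u^2-2v^2)$. If it vanishes, reduction modulo $3$ shows that $3$ divides $p$ and $q$, and then $u$ and $v$. By descent, all four are zero. This lattice gives expanding $C$-families on complete digraphs with $cC^4$ vertices. By Theorem 4(i), the order $C^4$ cannot be exceeded.

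## 6. Conclusion

For subsystems with a common transient bound, the digraphs that guarantee a contractive cycle are described by their switching number. The description is accurate to a constant factor for symmetric digraphs and to a logarithmic factor in general. In even dimensions, arbitrary time-dependent signals do no better within this accuracy. We have not determined whether the logarithmic gaps can be closed, or the threshold for arbitrary signals on complete digraphs in odd dimensions.

## 7. Proofs of Main Results

We begin with two auxiliary lemmas. The first colours vertices by the residues of a potential, a device due to Minty [19]. For a cycle $W$ in a coloured digraph, let $\operatorname{mo}(W)$ and $\operatorname{bi}(W)$ count its monochromatic and bichromatic edges.

**Lemma 17.** *Let $\mathcal P$ be partitioned into $n$ cells, and let $B,m$ be positive integers. Suppose that the edges have real weights $\omega(i,j)\le B$, that $\omega(i,j)\le-1$ for edges within a cell, and that no cycle has negative weight. Then there is a colouring with at most $nm$ colours such that $m\operatorname{mo}(W)\le B\operatorname{bi}(W)$ for every cycle $W$.*

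*Proof.* Let $h(j)$ be the integer part of the least weight of a walk ending at $j$, where the empty walk is allowed. This is finite because no cycle is negative. Every edge $(i,j)$ satisfies $h(j)\le h(i)+B$, and every edge within a cell satisfies $h(j)\le h(i)-1$.

Colour $j$ by its cell and the residue of $h(j)$ modulo $m$. On a monochromatic edge we then have $h(j)\le h(i)-m$. Summing the increments of $h$ around $W$ gives the claim. ∎

For $r>1$ let $\Omega(r)=\{g\in\mathrm{SL}_d:\operatorname{cond}g\le r\}$. This is a compact neighbourhood of the identity. It is invariant under inversion and under multiplication by rotations on either side. Moreover, $\Omega(r)\Omega(r')\subseteq\Omega(rr')$. Recall that Haar measure on $\mathrm{SL}_d$ is both left and right invariant.

**Lemma 18.** *For $r\ge3$ we have $c\Psi(r)\le\operatorname{vol}\Omega(r)\le K\Psi(r)$.*

*Proof.* Write the singular values as $e^{t_1}\ge\dots\ge e^{t_d}$. In these coordinates Haar measure has density proportional to $\prod_{p<q}\sinh(t_p-t_q)$ [12, Proposition 5.28].

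With $u_p=t_p-t_{p+1}$, the set $\Omega(r)$ corresponds to the simplex $u_p\ge0$, $\sum_pu_p\le\ln r$. The density is at most a constant times

$$\exp\Bigl(\sum_{p=1}^{d-1}p(d-p)u_p\Bigr),$$

and it is comparable to this function where all $u_p\ge1$.

The largest coefficient $p(d-p)$ is $D$. It occurs once for even $d$ and twice for odd $d$, and the other coefficients are at most $D-1$. Integrating first over the maximizing variables bounds the volume by $K\Psi(r)$ times the integral of $\exp(-\sum u_p)$ over the remaining variables. This proves the upper bound.

For large $r$, the lower bound follows by restricting the remaining variables to $[1,2]$ and the maximizing variables to values at least $1$. For bounded $r$ it follows from $\operatorname{vol}\Omega(3)>0$. ∎

**Proof of Theorem 4(i).** Put $a=-\ln\gamma$ and use the data (2), possibly rescaled. Suppose that no cycle is contractive. Suppose also that $\mathcal P$ can be partitioned into $n$ cells so that

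$$\mu_{ij}\le e^{a/2}\ \text{ within each cell},\qquad\mu_{ij}\le\kappa^2\ \text{ for all }i,j.\tag{3}$$

Apply Lemma 17 with $\omega(i,j)=\frac2a\ln\mu_{ij}-2$ and $B=m=\lceil\frac4a\ln\kappa\rceil$. The weight of a cycle is $\frac2a\overline\Xi(W)\ge0$, so we obtain

$$s(G)\le n\Bigl\lceil\frac4a\ln\kappa\Bigr\rceil.\tag{4}$$

If $G$ is symmetric, an edge within a cell would lie on a cycle of length two with $\overline\Xi\le-a$. Hence $s(G)\le n$ in that case. It remains to obtain (3) with $n\le K\Psi(C)$.

Rescale so that $\det P_i=1$, and put $g_i=P_i^{-1/2}\in\Omega(\sqrt\kappa)$. A matrix of determinant one has norm at least one, so

$$\mu_{ij}=\|g_j^{-1}g_i\|^2\le\operatorname{cond}(g_j^{-1}g_i)^2\le\kappa^2.$$

Let $\eta=e^{a/16}$. Choose a maximal collection of disjoint sets $g\Omega(\eta)$ with $g\in\Omega(\sqrt\kappa)$. They lie in $\Omega(\eta\sqrt\kappa)$, so by Lemma 18 there are at most $K\Psi(C)$ of them.

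By maximality, the corresponding sets $g\Omega(\eta^2)$ cover $\Omega(\sqrt\kappa)$. Assign each $g_i$ to one of these sets that contains it. Two vertices assigned to the same set satisfy $\operatorname{cond}(g_j^{-1}g_i)\le\eta^4$, and hence $\mu_{ij}\le e^{a/2}$. This proves (3). ∎

**Proof of Lemma 5.** In this proof the constants may also depend on $H$. Let $M=\operatorname{diag}(\gamma,\gamma/2,\dots,\gamma/d)$ and $\Omega=\Omega(C)$. For $g\in\Omega$, the matrix $gMg^{-1}$ belongs to $\mathcal S(C)$ and has spectral radius $\gamma$.

Let $F=\{y\in\mathrm{SL}_d:\|y^{-1}My\|\le H\}$, and say that $g$ and $g'$ *conflict* if $gF\cap g'F\ne\emptyset$. We must find $n$ elements of $\Omega$ no two of which conflict.

*Step 1: the set $F$.* Let $\mathcal T\subset\mathrm{SL}_d$ be the group of diagonal matrices whose diagonal entries are integer powers of $2$. We claim that $F\subseteq\mathcal T\Omega(K_1)$ for some $K_1>1$.

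Let $y\in F$, and let $e_p$ be the standard basis vectors. Each projection $e_pe_p^\top$ is a fixed polynomial in $M$, so

$$\|y^{-1}e_p\|\,\|y^\top e_p\|=\|y^{-1}e_pe_p^\top y\|\le K.$$

Let $Q$ be diagonal with entries $\|y^\top e_p\|$. Then $Q^{-1}y$ has unit rows, and its inverse has columns of norm at most $K$. Thus $\operatorname{cond}(Q^{-1}y)\le dK$. The matrix $Q/(\det Q)^{1/d}$ is entrywise within a bounded factor of some $z\in\mathcal T$. Hence $\operatorname{cond}(z^{-1}y)$ is bounded, as claimed.

*Step 2: the probability of a conflict.* We use the following standard estimate. If $f_1,f_2\in L^2(\mathrm{SL}_d)$ are invariant under right multiplication by rotations, then for every $z\in\mathrm{SL}_d$,

$$\Bigl|\int f_1(yz^{-1})f_2(y)\,dy\Bigr|\le K(\operatorname{cond}z)^{-1/4}\|f_1\|_2\|f_2\|_2.\tag{5}$$

Indeed, by [6, Theorem 2] the left side is at most $\|f_1\|_2\|f_2\|_2$ times the Harish-Chandra function at $z$. By [12, Proposition 7.15], and in the notation of Lemma 18, that function is at most $\exp(-\frac12\sum_{p<q}(t_p-t_q))$ times a polynomial in $t_1-t_d=\ln\operatorname{cond}z$.

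Let $g,g'$ be independent and uniform in $\Omega$. Put $B=\Omega(2K_1)$ and $\phi(x)=\Pr(x\in g\mathcal TB)$. If $x_0\in gF\cap g'F$, then $x_0\Omega(2)\subseteq g\mathcal TB\cap g'\mathcal TB$. Taking the expected volume of this intersection gives

$$\operatorname{vol}\Omega(2)\cdot\Pr(g,g'\text{ conflict})\le\|\phi\|_2^2.\tag{6}$$

We have $\phi\le\sum_{z\in\mathcal T}\phi_z$, where

$$\phi_z(x)=\Pr(x\in gzB)=\frac1{\operatorname{vol}\Omega}\int_B\mathbf 1_\Omega(xbz^{-1})\,db.$$

For $f\in L^2$ put $f_2(y)=\int_Bf(yb^{-1})\,db$. This function is right invariant under rotations, and $\|f_2\|_2\le\operatorname{vol}B\cdot\|f\|_2$. Moreover,

$$\int\phi_zf=\frac1{\operatorname{vol}\Omega}\int\mathbf 1_\Omega(yz^{-1})f_2(y)\,dy.$$

By (5) and duality, $\|\phi_z\|_2\le K(\operatorname{cond}z)^{-1/4}(\operatorname{vol}\Omega)^{-1/2}$.

At most $(2l+1)^d$ elements of $\mathcal T$ have condition number $2^l$, so these bounds are summable over $z$. By (6) and Lemma 18, a conflict has probability at most $K_2/\Psi(C)$.

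*Step 3: deletion.* Suppose that $n\le\Psi(C)/(2K_2)$, and sample $2n$ independent uniform elements of $\Omega$. The expected number of conflicting pairs is at most $2n^2K_2/\Psi(C)\le n$. Take an outcome with at most $n$ such pairs and delete one member of each. At least $n$ elements remain. ∎

**Proof of Theorem 4(ii).** Apply Lemma 5 with $H=\gamma^{-2d}$ and $n=s(G)$. Take a colouring as in Definition 3, and let $A_i=B_p$ when $i$ has colour $p$.

Consider any Lyapunov data. Rescale so that $\det P_i=1$, and put $x_i=P_i^{-1/2}$. Since $A_i$ has spectral radius $\gamma$,

$$\gamma^2\le\|x_i^{-1}A_ix_i\|^2\le\lambda_i<1.$$

Also $\mu_{ij}=\|x_j^{-1}x_i\|^2\ge1$ on every edge. If $(i,j)$ is bichromatic, Lemma 5 applied at $x_i$ gives

$$H<\|x_i^{-1}A_jx_i\|\le\operatorname{cond}(x_j^{-1}x_i)\le\|x_j^{-1}x_i\|^d=\mu_{ij}^{d/2}.$$

Here we used $\|g^{-1}\|\le\|g\|^{d-1}$ for $g\in\mathrm{SL}_d$. Thus $\mu_{ij}>\gamma^{-4}$ on bichromatic edges. Every cycle therefore satisfies

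$$\overline\Xi(W)\ge\bigl(4\operatorname{bi}(W)-2|W|\bigr)\ln(1/\gamma)\ge0.\qquad∎$$

**Proof of Lemma 8.** With blocks of sizes $k$ and $d-k$, put

$$S_i=\begin{pmatrix}I&0\\-X_i&TI\end{pmatrix},\qquad M_i=\frac\gamma2\begin{pmatrix}\alpha I&R_i\\0&0\end{pmatrix},\qquad A_i(\varepsilon)=S_i^{-1}(M_i+\varepsilon I)S_i.$$

The nonzero blocks of $S_i^{-1}$ are $I$, $X_i/T$ and $I/T$. Since $T\ge1$, we have $\|S_i\|\le\sqrt3\,T$ and $\|S_i^{-1}\|\le\sqrt3$. Hence $\operatorname{cond}S_i\le C$. Also $\|M_i\|\le\gamma/\sqrt2$, and $M_i$ has nonnegative eigenvalues. Thus $A_i(\varepsilon)\in\mathcal S(C)$ for all small $\varepsilon>0$.

At $\varepsilon=0$ we have $A_i(0)=U_iV_i$, where

$$U_i=\begin{pmatrix}I\\X_i/T\end{pmatrix},\qquad V_i=\frac\gamma2\begin{pmatrix}\alpha I&R_i\end{pmatrix}S_i.$$

Multiplying out gives $V_jU_i=\frac\gamma2(\alpha I+R_j(X_i-X_j))$.

Let $u_i\in\bigwedge^k\mathbb R^d$ be the exterior product of the columns of $U_i$. Its first coordinate, that of $e_1\wedge\dots\wedge e_k$, equals $1$. The map $\bigwedge^kA_j(0)$ takes all its values on the line through $u_j$, and it sends $u_i$ to $\pm\theta_{ij}u_j$, where $\theta_{ij}=(\gamma/2)^k\Delta_{ij}$.

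Let $\mathcal N_i$ be the set of vectors with first coordinate $1$ at distance at most $\eta$ from $u_i$. Fix $\eta>0$ so small that, for every edge $(i,j)$ and every $u\in\mathcal N_i$,

$$\bigwedge\nolimits^kA_j(0)\,u=\theta u_j\quad\text{with }|\theta|\ge\tfrac34\theta_{ij}.$$

By continuity and compactness we may then fix a small $\varepsilon>0$ such that, for the same edges and vectors,

$$\bigwedge\nolimits^kA_j(\varepsilon)\,u=\theta'u'\quad\text{with }u'\in\mathcal N_j,\quad|\theta'|\ge\tfrac12\theta_{ij}.$$

Set $A_i=A_i(\varepsilon)$. Iterating along a walk $i_0,\dots,i_t$, and using $\|\bigwedge^kA\|\le\|A\|^k$, we get

$$\|A_{i_t}\cdots A_{i_1}\|^k\,\|u_{i_0}\|\ge\prod_{l=1}^t\tfrac12\theta_{i_{l-1}i_l}.$$

Split the walk into cycles and a path of fewer than $N$ edges. Since $\frac12(\gamma/2)^kL=4^k/2\ge2^k$, the right side is at least $b'2^{kt}$, where $b'>0$ does not depend on the walk. As $A_{i_0}$ is invertible, appending it to the product changes the lower bound only by a constant factor. The family is therefore expanding. ∎

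**Proof of Theorem 10.** Here $d=2k$, and we take $R_i=I$. Rescale the lattice of Fact 9 so that its nonzero elements satisfy $|\det Z|\ge2L^2$. It has at least $c_1C^{k^2}$ elements of norm at most $T$.

Given a colouring with at most this many colours, assign distinct such elements to the colours. Let $X_i$ be the element assigned to the colour of $i$.

Take $\alpha=1/(kC^k)$. For $\|Z\|\le2T$, changing one column at a time and using Hadamard's inequality gives

$$|\det(\alpha I+Z)-\det Z|\le k\alpha(2T+1)^{k-1}\le1.$$

Therefore $\Delta_{ij}\ge L^2$ on bichromatic edges, while $\Delta_{ij}=\alpha^k$ on monochromatic ones. If $\chi(G)\le c_1C^{k^2}$, use a colouring without monochromatic edges and apply Lemma 8.

For the second hypothesis, let $m$ be the least integer with $L^{m-1}\alpha^k\ge1$. Then $m\le K\ln C$. Take the colour classes of Definition 3 as cells, and put $\omega=-1$ within cells and $\omega=1$ between them. No cycle has negative weight.

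Lemma 17 with $B=1$ now gives a colouring with at most $ms(G)$ colours and with $\operatorname{bi}(W)\ge m\operatorname{mo}(W)$ on all cycles. If $c$ is small enough, then $ms(G)\le c_1C^{k^2}$. For this colouring,

$$L^{-|W|}\prod_{(i,j)\in W}\Delta_{ij}\ge L^{\operatorname{bi}(W)}(\alpha^k/L)^{\operatorname{mo}(W)}\ge(L^{m-1}\alpha^k)^{\operatorname{mo}(W)}\ge1,$$

and Lemma 8 applies again. ∎

For odd dimensions we need a nonconcentration inequality of the type studied by Gressman [9], whose results include a bound on the volume of a set of square matrices in terms of the determinants of their differences. For $e\in\mathbb R^{k+1}$ and $Z\in\mathbb R^{(k+1)\times k}$, let $\det(e,Z)$ be the determinant of the matrix with first column $e$ and remaining columns $Z$.

**Lemma 19.** *Let $S\subset\mathbb R^{(k+1)\times k}\times\mathbb R^{k+1}$ be compact. Suppose that $|\det(e,X'-X)|\le1$ for all $(X,e),(X',e')\in S$. Then $\operatorname{vol}S\le K$, where $K$ depends only on $k$.*

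*Proof.* Identify $\mathbb R^{(k+1)\times k}$ with $\mathbb R^n$, where $n=k(k+1)$. Let $F$ be the projection of $S$ to $\mathbb R^n$, and let $S_X=\{e:(X,e)\in S\}$. We may assume that $\operatorname{vol}F>0$.

*Step 1: parametrization.* The quantity $\sup_F|f|$ is a norm on the space of polynomials of degree at most $k$ on $\mathbb R^n$. Choose an Auerbach basis $f_1,\dots,f_m$ for this norm. Thus each $f_l$ has norm one, and a polynomial of norm at most one has all its coefficients in $[-1,1]$.

The map $\mathbf f=(f_1,\dots,f_m)$ has a linear left inverse $\pi$, because the coordinate functions belong to the space. The set

$$Y=\{y\in[-1,1]^m:\mathbf f(\pi y)=y\}$$

contains $\mathbf f(F)$ and is contained in $\mathbf f(\mathbb R^n)$, so it has dimension $n$.

We use the Yomdin–Gromov algebraic lemma [10, 4] in the following form. An $n$-dimensional subset of $[-1,1]^m$ defined by $m$ polynomial equations of degree at most $k$ is the union of the images of at most $K(m,k)$ maps $\psi$ of class $C^k$ on $(0,1)^n$, whose partial derivatives of orders $1,\dots,k$ are bounded by one.

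Apply this to $Y$ and put $\varphi=\pi\circ\psi$ for each of the maps $\psi$. The images of the maps $\varphi$ cover $F$, and $\mathbf f\circ\varphi=\psi$.

Suppose that $X=\varphi(t)\in F$ and $e\in S_X$. The polynomial $f(X')=\det(e,X'-X)$ has norm at most one. Hence the partial derivatives of order $k$ of $f\circ\varphi$ are bounded by $m$. Since $f$ is homogeneous of degree $k$ about $X$,

$$f(\varphi(t+\tau w))=\tau^k\det(e,\varphi'(t)w)+o(\tau^k)\qquad(\tau\to0).$$

Let $\mathcal E=\{\varphi'(t)w:\|w\|\le1\}$. Comparison with Taylor's formula gives

$$|\det(e,Z)|\le K_3\qquad\text{for all }e\in S_X,\ Z\in\mathcal E.\tag{7}$$

*Step 2: the fibres.* We claim that $\operatorname{vol}S_X\cdot\operatorname{vol}\mathcal E\le K$. We may assume that both factors are positive. Among the square matrices with columns in $S_X$, choose $h$ so that $v=|\det h|$ is largest. Cramer's rule gives $S_X\subseteq h[-1,1]^{k+1}$, so $\operatorname{vol}S_X\le2^{k+1}v$.

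By (7), all $k\times k$ minors of all members of $h^{-1}\mathcal E$ have absolute value at most $K_3/v$. Deleting any one row therefore projects $h^{-1}\mathcal E$ onto a centred ellipsoid in $\mathbb R^{k\times k}$ that contains no nonzero point of the lattice $(2K_3/v)^{1/k}\Lambda$. By Minkowski's convex body theorem, this projection has volume at most $Kv^{-k}$.

The Loomis–Whitney inequality, with the rows as factors, bounds the $k$-th power of the volume of a set by the product of the volumes of these $k+1$ projections [17, 8]. Thus

$$v^{-k}\operatorname{vol}\mathcal E=\operatorname{vol}(h^{-1}\mathcal E)\le Kv^{-(k+1)},$$

which proves the claim.

*Step 3: integration.* The volume of $\mathcal E$ is a fixed multiple of $|\det\varphi'(t)|$. By the area formula and Step 2,

$$\operatorname{vol}S=\int_F\operatorname{vol}S_X\,dX\le\sum_\varphi\int_{(0,1)^n}\operatorname{vol}S_{\varphi(t)}\,|\det\varphi'(t)|\,dt\le K.\qquad∎$$

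**Proof of Theorem 11.** Here $d=2k+1$ and $D=k(k+1)$. Let

$$\mathcal Q=\{(X,e)\in\mathbb R^{(k+1)\times k}\times\mathbb R^{k+1}:\|X\|\le T,\ \tfrac12\le\|e\|\le1\}.$$

Its volume is a fixed multiple of $T^D$. For $p=(X,e)$ and $p'=(X',e')$ put $\delta(p,p')=|\det(e',X-X')|$.

Write $\mathcal Q$ as a union of nonempty compact sets $\mathcal Q_1,\dots,\mathcal Q_N$, so small that $\delta$ varies by at most $L$ on each $\mathcal Q_i\times\mathcal Q_j$. Choose $p_i=(X_i,e_i)\in\mathcal Q_i$. Let $(i,j)$ be an edge of $G$ when $\delta(p_i,p_j)\ge L$. There are no self-loops.

Let the rows of $R_j$ be an orthonormal basis of $e_j^\perp$. Then

$$|\det R_j(X_i-X_j)|=\delta(p_i,p_j)/\|e_j\|\ge L$$

on every edge. By Lemma 8 with $\alpha=0$, the digraph $G$ carries an expanding $C$-family. It remains to bound $s(G)$ from below.

*Any two vertices are joined by a walk of length two.* For fixed $p,p'\in\mathcal Q$, the functions $\delta(p,\cdot)$ and $\delta(\cdot,p')$ are absolute values of nonzero polynomials. Since $\mathcal Q$ has nonempty interior,

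$$\max_{q\in\mathcal Q}\min\{\delta(p,q),\delta(q,p')\}>0.$$

This expression is continuous in $(p,p')$. Compactness for $T=1$, followed by scaling in $X$, bounds it below by $c_2T^k$. Choose $C_0$ so that $c_2T^k\ge2L$. Taking $p=p_i$ and $p'=p_j$, and a set $\mathcal Q_l$ that contains a maximizing $q$, we obtain edges $(i,l)$ and $(l,j)$.

*We have $\chi(G)\le3s(G)$.* Take a colouring as in Definition 3. A monochromatic walk of length three could be closed by two further edges. The result would be a closed walk of length five with at most two bichromatic edges, which is impossible.

Now refine the colour of each vertex by the length of the longest monochromatic walk ending there. This length is $0$, $1$ or $2$, and it increases strictly along monochromatic edges. The refined colouring therefore has no monochromatic edge.

*We have $\chi(G)\ge cC^D$.* Take a colouring with $\chi(G)$ colours and no monochromatic edge. Let $S$ be the union of the sets $\mathcal Q_i$ in one colour class. Then $\delta\le2L$ on $S\times S$. After dividing the coordinate $e$ by $2L$, Lemma 19 gives $\operatorname{vol}S\le K$. These unions cover $\mathcal Q$, so $\chi(G)\ge\operatorname{vol}\mathcal Q/K\ge cC^D$.

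The last two estimates prove the theorem. ∎

**Proof of Theorem 13.** We begin with the second assertion. Use the data (2) without rescaling, so that $\mu_{ij}\le\kappa$, and again put $a=-\ln\gamma$.

The symmetric matrices form a space of dimension $d(d+1)/2$. By comparison of volumes, its operator norm ball of radius $\kappa$ can be partitioned into at most $(1+8\kappa/a)^{d(d+1)/2}$ sets of diameter at most $a/2$. If $P_i$ and $P_j$ lie in the same set, then $P_j\preceq(1+a/2)P_i$, because $P_i\succeq I$. Hence (3) holds. If no cycle is contractive, (4) gives

$$s(G)\le(KC)^{d(d+1)+1}\le(KC)^{2d^2},$$

with $K$ depending only on $\gamma$.

For the first assertion, let $k\ge2$ and $q=k(k-1)/2$. Consider the skew-symmetric $k\times k$ matrices whose $q$ entries above the diagonal are $\pm1$. There is an absolute constant $K_0$ such that at least half of them have norm at most $K_0\sqrt k$; this is the norm bound for matrices with independent bounded centred entries [24, §4.4], applied to the upper triangular part.

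By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of all sign patterns. Greedy selection therefore gives at least $\frac12e^{q/8}$ matrices of norm at most $K_0\sqrt k$, any two of which differ in at least $q/4$ of the signs. Multiply them by $T/(K_0\sqrt k)$. They then have norm at most $T$, and the difference $Z$ of any two satisfies

$$\|Z\|\le2T,\qquad\|Z\|_F^2\ge\frac{kT^2}{2K_0^2}.$$

Since $Z$ is skew-symmetric, $\det(I+Z)^2=\det(I+Z^\top Z)$. Concavity of $\ln(1+u)$ on $[0,4T^2]$ yields

$$2\ln|\det(I+Z)|\ge\frac{\|Z\|_F^2}{4T^2}\ln(1+4T^2)\ge\frac{k}{8K_0^2}\ln(1+4T^2).$$

Thus $|\det(I+Z)|\ge L^2$ once $C$ exceeds a constant depending only on $\gamma$.

For suitable absolute $c$ and $d_0$, we have $\frac12e^{q/8}\ge e^{cd^2}$ whenever $d\ge d_0$. If $s(G)\le e^{cd^2}$, assign distinct selected matrices to the colours of Definition 3. Let $X_i$ be the matrix assigned to the colour of $i$, with a zero row appended if $d$ is odd. Let $R_i$ be the projection onto the first $k$ coordinates, and take $\alpha=1$.

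Then $\Delta_{ij}=1$ on monochromatic edges and $\Delta_{ij}\ge L^2$ on bichromatic ones. At least half of the edges of each cycle are bichromatic, so Lemma 8 applies. ∎
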